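# EVENT-DRIVEN STOCHASTIC APPROXIMATION WITH FEEDBACK: A SHARP RATE BARRIER FOR MONOTONE STEP-SIZES IN THE NON-RESONANT CASE

Claude

*Autonomous unpublished manuscript*

Step-sizes indexed by local clocks are used to remove sampling bias from event-driven stochastic approximation. We determine what they can achieve when the event probabilities depend smoothly on the current iterate. For non-degenerate noise and under a non-resonance condition, we find the best exponent, up to $1/2$, of an error bound $O(n^{-\alpha})$, over all eventually non-increasing step-size sequences with divergent, subpolynomial partial sums. It is given by a quadratic eigenvalue problem and can be arbitrarily small. Step-sizes $c/n$ approach it along convergent runs, and averaging bounded iterates cannot improve it. For a scalar problem with feedback strength $\theta$, it equals $1/(1+|\theta|)$ if $\theta<-1$, $1/2$ if $|\theta|\le 1$, and $1/(1+\sqrt\theta)$ if $\theta>1$.

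**Key words :** Stochastic approximation; local clocks; sampling bias; iterate-dependent events; lower bounds; Tauberian theorems

## 1. Introduction

A zero $x^*$ of a map $h:\mathcal R^d\to\mathcal R^d$ that can be measured only with noise is usually sought by the Robbins-Monro iteration [14]
$$x(n+1)=x(n)+a(n)[h(x(n))+M(n+1)],\tag{1}$$
with positive step-sizes such that
$$\sum_n a(n)=\infty,\qquad \sum_n a(n)^2<\infty.\tag{2}$$
If $Dh(x^*)$ is Hurwitz and $c$ is large, the choice $a(n)=c/(n+1)$ gives an error $O(n^{-\alpha})$ for every $\alpha<1/2$ along convergent runs.

Borkar, Sahasrabudhe and Vardhan [5] consider the case where each component is a sum $h_i=\sum_{j\in\mathcal N(i)}h_{ij}$, over a finite nonempty set of sources that report at different rates. Index the pairs $(i,j)$ by $e$. Let $h_e$ and $M_e$ be the vectors with $i$th entries $h_{ij}$ and $M_i$ and all other entries zero, so that $h=\sum_e h_e$. Let $\xi_e(n)\in\{0,1\}$ indicate a report at time $n$, and let $\nu_e(n):=\sum_{k=1}^n\xi_e(k)$ be the local clock of $e$. Without delays, their scheme is
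$$x(n+1)=x(n)+\sum_e a(\nu_e(n))\,\xi_e(n+1)\,[h_e(x(n))+M_e(n+1)].\tag{3}$$
A frequent source moves faster along the sequence $\{a(n)\}$, which offsets its frequency. Theorem 2.1 of [5] states that, for i.i.d. events, bounded iterates have the limiting behaviour of the unbiased o.d.e. $\dot x=h(x)$.

Local clocks go back to asynchronous schemes with one source per component [4]. For those, Yu, Wan and Sutton [17] treat stability and shadowing, and Antrobius and Zhang [1] show that dropping the clocks can cause divergence. Chen and Nanda [7] obtain mean square error $\tilde O(1/n)$ for average-reward Q-learning under a fixed sampling policy. Related corrections for unknown participation rates are used in federated learning [16].

We ask how far the results of [5] extend when events depend on the iterates. In the rating of experts [8], which motivates [5], a well-rated expert may be consulted more often. A sensor may report more often when it disagrees with the current estimate. We assume:

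- **(B1)** The maps $h_e$ and $p_e:\mathcal R^d\to(0,1)$ are continuously differentiable, and $h(x^*)=0$. Given the past $\mathcal F_n$, the $\xi_e(n+1)$ are independent, with means $p_e(x(n))$.
- **(B2)** The $M(n)$ are i.i.d., with mean zero, positive definite covariance and finite fourth moment. Also, $M(n+1)$ is independent of $\mathcal F_n$ and $\{\xi_e(n+1)\}$ jointly.

Put $A(n):=\sum_{k<n}a(k)$. We call a positive sequence *admissible* if it satisfies (2) and:

- **(S1)** $a(n)$ is eventually non-increasing.
- **(S2)** $A(n)=O(n^\epsilon)$ for every $\epsilon>0$.

Every sequence allowed in [5] is admissible, since condition (A4) there gives $A(2n)/A(n)\to1$. The sequence may be tuned with full knowledge of the problem.

Write $b_e:=h_e(x^*)$, $p_e^*:=p_e(x^*)$, $g_e:=\nabla\log p_e(x^*)$, and
$$H:=Dh(x^*),\qquad G:=\sum_e b_eg_e^T,\qquad \Phi(s):=\sum_e (p_e^*)^s\,b_e\quad(s\in\mathbb C).$$
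The matrix $G$ measures the feedback. It vanishes for i.i.d. events. It also vanishes if each component has one source, since then every $b_e=0$. The effect studied here thus belongs to the model of [5]. Note that $\Phi(0)=\sum_eb_e=0$. Our non-resonance condition is:

- **(N)** $\Phi'(0)\neq0$, and $\Phi$ has no zero on the imaginary axis other than $0$.

It holds for almost all $(p_e^*)$ once some component has three nonzero $b_e$; see the end of Section 2. For $c>0$, let $-\sigma(c)$ be the largest real part of a root of
$$\det\big[s(s+1)I-c(s+1)H-csG\big]=0,\tag{4}$$
and put $\sigma^*:=\sup_{c>0}\sigma(c)$. Theorem 2.1 below shows that, under (N), the best exponent up to $1/2$ is $\min(1/2,\sigma^*)$. It also covers the averages $\bar x(n):=\frac1n\sum_{k<n}x(k)$. Its scalar case is explicit.

***Theorem* 1.1** — *Assume (B1), (B2) and (N), with $d=1$ and $H<0$. Put $\theta:=G/|H|$ and*
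$$\alpha^*(\theta):=\begin{cases}1/(1+|\theta|),&\theta<-1,\\ 1/2,&|\theta|\le1,\\ 1/(1+\sqrt\theta),&\theta>1.\end{cases}$$
*If $\alpha^*(\theta)<\alpha<1/2$, then $\limsup_n n^\alpha|x(n)-x^*|=\infty$ a.s. for every admissible sequence. If $0<\alpha<\alpha^*(\theta)$, then for a suitable $c$ the step-sizes $c/(n+1)$ give $x(n)-x^*=O(n^{-\alpha})$ a.s. on $\{x(n)\to x^*\}$.*

PROOF : With $\lambda:=c|H|$, the left side of (4) is
$$Q(s)=s^2+(1+\lambda-\lambda\theta)s+\lambda.\tag{5}$$
For $0<\alpha<1/2$, we have $\sigma(c)>\alpha$ exactly when $Q(-\alpha)>0$ and $Q'(-\alpha)>0$, that is,
$$\lambda(1-\alpha+\theta\alpha)>\alpha(1-\alpha),\qquad \lambda(\theta-1)<1-2\alpha.$$
If $\theta\le1$, some $\lambda>0$ satisfies these exactly when $\alpha(1-\theta)<1$. If $\theta>1$, some $\lambda>0$ does so exactly when $\theta\alpha^2<(1-\alpha)^2$. Hence $\min(1/2,\sigma^*)=\alpha^*(\theta)$, and Theorem 2.1 applies. □

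For a *given* step-size $c/n$, it is classical that an eigenvalue can hold the rate below $n^{-1/2}$. Urn models provide many examples [10, 11]. In Robbins-Monro iterations this is usually cured by changing the step-sizes, as is the exponential slowness of Q-learning with step-size $1/n$ [9]. Here no admissible change helps. To our knowledge, no lower bound over all such step-sizes was known for (3) with iterate-dependent events. The loss is due to the scheme: if the functions $p_e$ were known, the weights $a(n)/p_e(x(n))$ would restore the drift of (1).

The lower bound has two parts. First, any polynomial rate forces $na(n)\to c$. This uses a Dirichlet series, in the spirit of the Mercerian theorems of [3, Chapter 5]. Second, the noise keeps the iterates from avoiding the slowest root of (4). This is related to the avoidance of unstable equilibria [6, 13], and uses the Lyapunov-Perron method from stable manifold theory. Since $a(n)-c/n$ may be far larger than the effect of the noise, we compare two runs with each other.

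## 2. Rate Analysis

We assume (B1) and (B2) throughout, and take $x^*=0$. The letter $K$ denotes constants that may change from line to line. Recall that a martingale converges a.s. on the event where the conditional variances of its increments are summable. With Kronecker's lemma, this gives
$$\nu_e(n)=\sum_{k<n}p_e(x(k))+o(n^{1-\beta})\quad\text{a.s., for every }\beta<1/2.\tag{6}$$
Put $U_e(n):=a(\nu_e(n-1))\xi_e(n)M_e(n)$.

*Lemma* 2.1 — Let $\{a(n)\}$ be admissible and $0<\alpha<1/2$. Almost surely, if the iterates are bounded and $\bar x(n)=O(n^{-\alpha})$, then $x(n)=O(n^{-\alpha/3})$.

PROOF : On this event $\liminf\nu_e(n)/n>0$ by (6). So (S1) and (S2) give $a(\nu_e(n))=O(n^{\epsilon-1})$ for every $\epsilon>0$. Thus $\sum_n n^{1/4}U_e(n)$ converges. By summation by parts, the tails of $\sum_nU_e(n)$ are $O(n^{-1/4})$. With $l:=\lceil n^{1-\alpha/2}\rceil$, it follows from (3) that
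$$\max_{0\le k\le l}\|x(n+k)-x(n)\|=O(n^{\epsilon-\alpha/2}+n^{-1/4}).$$
The mean of $x(n),\dots,x(n+l-1)$ is $[(n+l)\bar x(n+l)-n\bar x(n)]/l=O(n^{-\alpha/2})$. The claim follows. □

We need two facts on Dirichlet series $\sum_k d(k)k^{-s}$ with $d(k)\ge0$; see [12, Chapters 1 and 8].

- *Landau's theorem.* A finite abscissa of convergence is a singular point of the sum.
- *The Wiener-Ikehara theorem.* If the series converges for $\operatorname{Re}s>1$, and its sum minus $c/(s-1)$ extends continuously to $\operatorname{Re}s\ge1$, then $n^{-1}\sum_{k\le n}d(k)\to c$.

*Lemma* 2.2 — Assume (2), (S1) and (N). Assume also that either (S2) holds or $\Phi$ has no zero in $(0,1/2]$. If $x(n)=O(n^{-\beta})$ with positive probability for some $\beta\in(0,1/2)$, then $na(n)\to c$ for some $c\in(0,\infty)$.

PROOF : Let $s_0$ be the abscissa of convergence of $Z(s):=\sum_{k\ge1}a(k-1)k^{-s}$. By (2), $s_0\in[0,1/2]$, and (S2) would give $s_0=0$. By (S1), $a(k)=O(k^{s_0-1+\epsilon})$ for every $\epsilon>0$.

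On the event in question, (6) gives $\nu_e(n)=p_e^*n+O(n^{1-\beta})$ a.s. So the time $T_e(k)$ of the $k$th report of $e$ satisfies
$$T_e(k)=(k/p_e^*)(1+O(k^{-\beta})).$$
Moreover, $\sum_n n^{\beta-s_0}U_e(n)$ converges a.s. on this event, because its conditional variances are $O(n^{2\beta-2+2\epsilon})$. Fix one sample path with all these properties, and put $\Pi:=\{\operatorname{Re}s>s_0-\beta\}$.

Multiplying the increments in (3) by $n^{-s}$ and summing, we get for $\operatorname{Re}s>s_0$
$$\sum_{n\ge1}\frac{x(n)-x(n-1)}{n^s}-\sum_e\sum_{n\ge1}\frac{U_e(n)}{n^s}=\sum_e\sum_{k\ge1}a(k-1)\frac{h_e(x(T_e(k)-1))}{T_e(k)^s}.$$
The first series is holomorphic on $\Pi$, by summation by parts. So is the second, being a Dirichlet series that converges at $s_0-\beta$. The last fraction equals $k^{-s}[(p_e^*)^sb_e+O(k^{-\beta})]$, locally uniformly in $s$. Hence the right side differs from $Z(s)\Phi(s)$ by a function holomorphic on $\Pi$. We conclude that *$Z\Phi$ extends holomorphically to $\Pi$.*

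Dividing by a nonzero component of $\Phi$, we can continue $Z$ across any point of $\operatorname{Re}s=s_0$ at which $\Phi\ne0$. Landau's theorem forces $\Phi(s_0)=0$, so $s_0=0$ under either hypothesis. By (N), $Z$ is then regular on the imaginary axis except for at most a simple pole at $0$. This pole is present, by Landau's theorem. Its residue $c$ is positive, since $Z>0$ on $(0,\infty)$.

The Wiener-Ikehara theorem, applied to $Z(s-1)$, gives $\sum_{k\le n}ka(k-1)\sim cn$. Consider the terms with $k$ between $n$ and $\lambda n$, and use (S1). For $\lambda>1$ we get $\liminf na(n)\ge2c/(1+\lambda)$. For $0<\lambda<1$ we get $\limsup na(n)\le2c/(1+\lambda)$. Let $\lambda\to1$. □

From now on $c>0$ is fixed. Let $B$ be the matrix with columns $b_e$, and $\Gamma$ the matrix with rows $g_e^T$, so that $G=B\Gamma$. For $w\in\mathcal R^d$ and $v=(v_e)$, define the linear map
$$J(w,v):=\big(cH(w+cBv),\ \Gamma(w+cBv)-v\big).$$
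With $u:=w+cBv$, the eigenvalue equations are $sw=cHu$ and $(s+1)v=\Gamma u$. Eliminating $w$ and $v$ shows that $s\ne-1$ is an eigenvalue of $J$ exactly when it solves (4). A left eigenvector $\ell=(\ell_w,\ell_v)$ satisfies $(s+1)\ell_v=cs\,\ell_wB$. Hence $\ell_w\ne0$ when $s\ne-1$.

We shall meet recursions of the form
$$Y(k+1)=Y(k)+\frac{JY(k)+\eta(k+1)}{k+1}+R(k).\tag{7}$$
For a block $[m,2m]$, put $\Psi(k):=\prod_{l=k}^{2m-1}(I+J/(l+1))$ and
$$Y^\#:=\max_{m\le k\le2m}\|Y(k)\|,\qquad W^\#:=\max_{m\le l<2m}\Big\|\sum_{k=m}^l\frac{\eta(k+1)}{k+1}\Big\|,\qquad W:=\sum_{k=m}^{2m-1}\frac{\Psi(k+1)\eta(k+1)}{k+1}.$$

*Lemma* 2.3 — Suppose that $\sum_{k=m}^{2m-1}\|R(k)\|\le\epsilon Y^\#$, with $\epsilon$ small enough and $m\ge1/\epsilon$. Then, with $K$ depending only on $J$,
$$Y^\#\le K(\|Y(m)\|+W^\#),\qquad\|W\|\le KW^\#,$$
$$\|Y(2m)-2^JY(m)-W\|\le K\epsilon(\|Y(m)\|+W^\#).$$

PROOF : The discrete Gronwall inequality gives $Y^\#\le e^{\|J\|}(\|Y(m)\|+W^\#+\epsilon Y^\#)$, and hence the first bound. The second follows by summation by parts, since $\Psi$ has bounded total variation. For the third, write
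$$Y(2m)=\Psi(m)Y(m)+W+\sum_k\Psi(k+1)R(k),$$
and use $\Psi(m)=2^J+O(1/m)$. □

Call a run *$\delta$-close* at time $k$ if $\|x(k)\|\le\delta$ and $|\nu_e(k)/(kp_e^*)-1|\le\delta$ for all $e$. Consider two runs $(x,\nu)$ and $(x',\nu')$ that share their history up to time $n$ and are conditionally independent afterwards. Let $\mathcal F_k$ now denote their joint past. At time $k\ge n$, define
$$u:=x-x',\qquad v_e:=\frac{\nu_e-\nu_e'}{kp_e^*},\qquad w:=u-\sum_eb_e[A(\nu_e)-A(\nu_e')],\qquad Y:=(w,v).$$
The variable $w$ lets us linearize without any smoothness of $\{a(n)\}$.

*Lemma* 2.4 — Assume (S1) and $na(n)\to c$. Then $Y$ satisfies (7) with $E[\eta(k+1)|\mathcal F_k]=0$. For every $\epsilon>0$ there are $\delta>0$ and $m_0$ such that the following hold when $n\ge m_0$.

(a) If both runs are $\delta$-close throughout $[m,2m]$, where $m\ge n$, then $\|u-w-cBv\|\le\epsilon\|Y\|$ there, and $\sum_{k=m}^{2m-1}\|R(k)\|\le\epsilon Y^\#$.

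(b) If both are $\delta$-close at time $k\ge n$, then for every complex row vector $\ell=(\ell_w,\ell_v)$,
$$E[\|\eta(k+1)\|^4|\mathcal F_k]\le K,\qquad E[|\ell\eta(k+1)|^2|\mathcal F_k]\ge\kappa\|\ell_w\|^2.$$
Here $K$ and $\kappa>0$ do not depend on $\epsilon$ or $n$.

PROOF : In this proof, $o(1)$ is uniform as $\delta\to0$ and $m_0\to\infty$. For $l$ between $\nu_e$ and $\nu_e'$, we have $a(l)=(c+o(1))/(kp_e^*)$. So $A(\nu_e)-A(\nu_e')=(c+o(1))v_e$, which gives the first claim in (a).

Write $\xi_e,M_e$ for the values at time $k+1$, and $x,\nu_e$ for those at time $k$. Then
$$(k+1)v_e(k+1)-kv_e(k)=(\xi_e-\xi_e')/p_e^*.$$
The right side has conditional mean $g_e^Tu+o(1)\|u\|$. We take its centred part as the entry of $\eta$ corresponding to $v_e$.

Next put $f_e:=h_e-b_e$. Since $A(\nu_e)$ increases by $a(\nu_e)\xi_e$, the increment of $w$ is
$$\sum_ea(\nu_e)[\xi_ef_e(x)-\xi_e'f_e(x')]+\sum_e[a(\nu_e)\xi_eM_e-a(\nu_e')\xi_e'M_e']+\sum_e[a(\nu_e)-a(\nu_e')]\xi_e'f_e(x').$$
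Because $f_e(0)=0$, the derivative of $p_ef_e$ at $0$ is $p_e^*Dh_e(0)$. So the first sum has conditional mean $(cHu+o(1)\|u\|)/(k+1)$. Its centred part, together with the second sum, defines the $w$-part of $\eta(k+1)/(k+1)$. Everything else goes into $R$.

Only the third sum remains to be bounded. Fix $e$, and let $\Delta$ be the maximum of $|\nu_e-\nu_e'|$ over the block. Then $\Delta\le2mY^\#$ and $\Delta\le4\delta mp_e^*$. Hence $\nu_e'-\Delta\ge l_0:=\lfloor mp_e^*/2\rfloor$ if $\delta\le1/10$. The times with $\xi_e'=1$ have distinct values of $\nu_e'$. By (S1),
$$\sum_{k=m}^{2m-1}|a(\nu_e)-a(\nu_e')|\,\xi_e'\le\sum_{l\ge l_0+\Delta}[a(l-\Delta)-a(l+\Delta)]\le2\Delta a(l_0)\le KY^\#.$$
Since $\|f_e(x')\|=o(1)$, this proves (a).

The upper bound in (b) holds because $(k+1)a(\nu_e)$ and $(k+1)a(\nu_e')$ are bounded. For the lower bound, condition on all the randomness of the step except $M(k+1)$. Then $\ell\eta(k+1)$ equals $\ell_wDM(k+1)$ plus a constant, where $D$ is diagonal. With probability bounded away from zero, all $\xi_e$ equal $1$, and then the diagonal entries of $D$ are at least $c/2$. Now use (B2). □

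The next lemma is the main step.

*Lemma* 2.5 — Assume (S1) and $na(n)\to c$. If $\sigma(c)<\beta<1/2$, then the event
$$\Omega:=\{x(n)\to0\ \text{ and }\ \bar x(n)=O(n^{-\beta})\}$$
has probability zero. Here $\beta$ need not be positive.

PROOF : Suppose that $P(\Omega)>0$. Choose $\gamma\in(\sigma(c),\beta)$ so that no eigenvalue of $J$ has real part $-\gamma$. Let $s_1$ be a root of (4) with real part $-\sigma(c)$. Then $s_1\neq-1$, so $J$ has a corresponding unit left eigenvector $\ell$ with $\ell_w\ne0$.

Let $\epsilon>0$ be small, and take $\delta,m_0$ from Lemma 2.4. The constants below do not depend on $\epsilon$ or $n$. Let $\Omega_n$ be the part of $\Omega$ on which the run is $\delta$-close at all times $k\ge n$. By (6), $\Omega_n$ increases to $\Omega$ up to a null set. By Lévy's zero-one law, there are arbitrarily large $n$, and histories up to time $n$, given which $\Omega_n$ has probability at least $1-\epsilon$. Fix one, with $n\ge\max(m_0,1/\epsilon)$, and continue it in two independent ways. The event $\Omega'$ that both runs lie in $\Omega_n$ has probability at least $1-2\epsilon$.

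Let $\tau$ be the first time from $n$ on at which either run is not $\delta$-close. Replace $\eta(k+1)$ by zero for $k\ge\tau$. This changes nothing on $\Omega'$. Use the subscript $q$ for quantities belonging to the block $[2^qn,2^{q+1}n]$, and put $Y_q:=Y(2^qn)$, so that $Y_0=0$. Doob's inequality gives $E[W_q^\#]\le K(2^qn)^{-1/2}$. Therefore
$$S:=\sum_{q\ge0}2^{\gamma q}W_q^\#\quad\text{satisfies}\quad E[S]\le Kn^{-1/2}.\tag{8}$$

*Step 1: $\Sigma:=\sum_q2^{\gamma q}\|Y_q\|$ is finite a.s. on $\Omega'$.* On the block $[m,2m]$ with $m=2^qn$, put
$$\bar u_q^\#:=\max_{m\le k\le 2m}\|\bar x(k)-\bar x'(k)\|,\qquad\rho:=\bar u_q^\#+\epsilon Y_q^\#+W_q^\#.$$
Every sum of $u(k)$ over a subinterval of the block is $O(m\bar u_q^\#)$. So (7), Lemma 2.4(a) and summation by parts give, throughout the block,
$$w(k)=w(m)+O(\rho),\qquad v(k)=(m/k)v(m)+O(\rho).$$
Consequently $u(k)=w(m)+(m/k)cBv(m)+O(\rho)$. Average this over each half of the block. Both averages of $u$ are $O(\rho)$, while the averages of $m/k$ are close to the distinct numbers $2\log\frac32$ and $2\log\frac43$. Eliminating $Bv(m)$ gives $w(m)=O(\rho)$. With Lemma 2.3,
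$$\|Y_{q+1}\|\le\tfrac12\|Y_q\|+K\rho\le(\tfrac12+K\epsilon)\|Y_q\|+K(\bar u_q^\#+W_q^\#).$$
For small $\epsilon$, we have $2^\gamma(\frac12+K\epsilon)<1$. On $\Omega'$, we have $\bar u_q^\#=O(2^{-\beta q})$ with a random constant. Since $\gamma<\beta$ and $S<\infty$ a.s., the claim follows.

*Step 2: on $\Omega'$, the noise in the direction $\ell$ must nearly cancel.* By Lemma 2.3,
$$Y_{q+1}=2^JY_q+F_q,\qquad\|F_q-W_q\|\le K\epsilon(\|Y_q\|+W_q^\#).$$
The matrix $2^\gamma2^J$ has no eigenvalue of modulus one. Solve for the contracting part of $2^{\gamma q}Y_q$ forwards from $Y_0=0$. Solve for its expanding part backwards from infinity, which Step 1 permits. Summing the resulting geometric series gives
$$\Sigma\le K\sum_q2^{\gamma q}\|F_q\|\le KS+K\epsilon\Sigma.$$
As $\Sigma$ is finite, $\Sigma\le KS$ for small $\epsilon$.

Put $\mu:=2^{s_1}$, so that $|\mu|>2^{-\gamma}$. We have $\ell Y_{q+1}=\mu\,\ell Y_q+\ell F_q$, with $Y_0=0$ and $\mu^{-q}\ell Y_q\to0$. Hence $\sum_q\mu^{-q-1}\ell F_q=0$. It follows that
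$$X:=\sum_q\mu^{-q-1}\ell W_q\quad\text{satisfies}\quad|X|\le K\epsilon S\ \text{ a.s. on }\Omega'.\tag{9}$$

*Step 3: such cancellation is unlikely.* Since $\ell$ is a left eigenvector,
$$X=\sum_{k\ge n}\omega_k\,\ell\eta(k+1),$$
where the $\omega_k$ are deterministic and $|\omega_k|$ is comparable to $(k/n)^{\sigma(c)}/k$. As $\sigma(c)<1/2$, the sum $\sum_k|\omega_k|^2$ is comparable to $1/n$. Lemma 2.4(b) and $P(\tau=\infty)\ge1/2$ give $E|X|^2\ge1/(Kn)$. The inequalities of Burkholder and Minkowski give $E|X|^4\le K/n^2$. By the Paley-Zygmund inequality, there is $\kappa_1>0$, independent of $\epsilon$ and $n$, such that
$$P(|X|\ge\kappa_1n^{-1/2})\ge\kappa_1.$$
By (8), (9) and Markov's inequality, the same probability is at most $2\epsilon+K\epsilon/\kappa_1$. This is a contradiction for small $\epsilon$. □

We can now prove the main theorem.

***Theorem* 2.1** — *Assume (B1) and (B2), and let $0<\alpha<1/2$.*

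*(i) Suppose that (N) holds and $\alpha>\sigma^*$. Then, for every admissible sequence,*
$$\limsup_n n^\alpha\|x(n)-x^*\|=\infty\quad\text{a.s.}$$
*The same holds for $\bar x(n)$, a.s. on the event that the iterates are bounded. If $\Phi$ has no zero in $(0,1/2]$, the assertion about $x(n)$ holds without (S2).*

*(ii) Suppose that $\alpha<\sigma^*$. Choose $c$ with $\sigma(c)>\alpha$, and let $a(n)=c/(n+1)$. Then $x(n)-x^*=O(n^{-\alpha})$ a.s. on $\{x(n)\to x^*\}$. This event has positive probability if $M(1)$ has full support.*

PROOF : (i) Suppose that $x(n)=O(n^{-\alpha})$ with positive probability. Lemma 2.2 gives $na(n)\to c$ for some $c>0$. On the same event $\bar x(n)=O(n^{-\alpha})$, which contradicts Lemma 2.5 because $\sigma(c)\le\sigma^*<\alpha$.

Suppose instead that, with positive probability, the iterates are bounded and $\bar x(n)=O(n^{-\alpha})$. Lemma 2.1 supplies the hypothesis of Lemma 2.2 and shows that $x(n)\to0$ there. Lemma 2.5 again gives a contradiction.

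(ii) For a single run, define at time $k$
$$v_e:=\frac{\nu_e}{kp_e^*}-1,\qquad w:=x-\sum_eb_e[A(\nu_e)-c\log p_e^*],\qquad Y:=(w,v).$$
We have $A(l)=c\log l+\text{const}+O(1/l)$ and $\sum_eb_e=0$. So, when all $|v_e|\le1/2$,
$$x=w+c\sum_eb_e\log(1+v_e)+O(1/k).\tag{10}$$
The increments are given by
$$w(k+1)-w(k)=\sum_ea(\nu_e)\xi_e[f_e(x)+M_e],\qquad(k+1)v_e(k+1)-kv_e(k)=\xi_e/p_e^*-1.$$
Given $\epsilon$, take $\delta$ small and $k$ large. While $\|Y(k)\|\le\delta$, expanding the conditional means as in Lemma 2.4 yields (7), with $\|R(k)\|\le\epsilon\|Y(k)\|/(k+1)$. Here $\eta(k+1)$ is a martingale difference of bounded conditional variance plus a term $O(1/k)$.

Start at a large time $n$, and let $\tau$ be the first $k\ge n$ with $\|Y(k)\|>\delta$. Let $\hat Y$ agree with $Y$ up to time $\tau$, and follow (7) with $\eta=R=0$ afterwards. All eigenvalues of $J$ have real part below $-\alpha$, so $\|2^J\|_*<2^{-\alpha}$ in a suitable norm. Fix $\epsilon$ small. Lemma 2.3 then gives
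$$\|\hat Y_{q+1}\|_*\le\lambda\|\hat Y_q\|_*+KW_q^\#$$
with $\lambda<2^{-\alpha}$. Iterating, and using Lemma 2.3 inside the blocks,
$$\sup_{k\ge n}(k/n)^\alpha\|\hat Y(k)\|\le K(\|Y(n)\|+S),\qquad S:=\sum_q2^{\alpha q}W_q^\#.$$
As in (8), $E[S|\mathcal F_n]\le Kn^{-1/2}$. If the right side of the last inequality displayed is at most $\delta$, then $\tau=\infty$, and $x(k)=O(k^{-\alpha})$ by (10). Thus there is $\delta_1>0$ such that, for large $n$,
$$P\big(x(k)=O(k^{-\alpha})\,\big|\,\mathcal F_n\big)\ge1-Kn^{-1/2}\quad\text{on }\{\|Y(n)\|\le\delta_1\}.\tag{11}$$
On $\{x(n)\to0\}$, we have $Y(n)\to0$ a.s. by (6) and (10). Lévy's zero-one law gives the first claim.

For large $n$, there is positive probability that $\nu_e(n)=\lfloor np_e^*\rfloor$ and $\xi_e(n)=1$ for all $e$. If $M(1)$ has full support, so does $x(n)$ given this event. Hence $P(\|Y(n)\|\le\delta_1)>0$, and (11) gives the second claim. □

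Weak feedback costs nothing. Suppose that $z^THz\le-\mu_0\|z\|^2$ for all $z$, and $\|G\|<\mu_0$. A root of (4) with $\operatorname{Re}s\ge-1/2$ has $|s/(s+1)|\le1$. For a corresponding unit null vector $\zeta$,
$$s/c=\zeta^*H\zeta+\frac{s}{s+1}\zeta^*G\zeta.$$
Taking real parts gives $-1/(2c)\le\|G\|-\mu_0$, which fails for large $c$. So $\sigma^*>1/2$.

We next justify the earlier remark on (N). Suppose that some component has $r\ge3$ nonzero $b_e$, and regard these as scalars. Consider the zeros in $\mathcal R^r$ of $\vartheta\mapsto\sum_eb_e\exp(\sqrt{-1}\,\vartheta_e)$. This map has rank two except on countably many lines. Its zeros therefore lie on these lines and on a manifold of codimension two, and their dilates form a Lebesgue null set. Condition (N) holds whenever $(\log p_e^*)$ avoids this set and the hyperplane $\sum_eb_e\log p_e^*=0$.

Theorem 2.1 says nothing about the endpoint $\alpha=\sigma^*$. Its lower bound does not cover non-monotone step-sizes, different sequences for different sources, or resonant problems. A scalar problem with only two sources is always resonant.

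## 3. Examples

The first example attains the bound with probability one. Take $d=1$, $\theta\ne0$, and three sources with
$$h_1=1,\qquad h_2=h_3=-\tfrac12(1+x),\qquad p_1=\tfrac12e^{\phi(x)},\qquad p_2=\tfrac14,\qquad p_3=\tfrac16,\tag{12}$$
where $\phi(x):=\frac12\tanh(2\theta x)$. Then $h(x)=-x$, $G=\theta$, and all event probabilities lie in $[\frac16,\frac56]$. Also
$$\Phi(s)=2^{-s}\big[1-\tfrac12(2^{-s}+3^{-s})\big].$$
This is positive for $s>0$, and $\Phi'(0)=\frac12\log6$. Since $\log2/\log3$ is irrational, (N) holds.

***Theorem* 3.1** — *Consider (12) with noise satisfying (B2).*

*(i) If $0<\alpha<\alpha^*(\theta)$, then for a suitable $c$ the step-sizes $c/(n+1)$ give $x(n)=O(n^{-\alpha})$ a.s.*

*(ii) If $\alpha^*(\theta)<\alpha<1/2$, then $\limsup_n n^\alpha|x(n)|=\infty$ a.s. for every positive sequence satisfying (2) and (S1).*

*(iii) If $\theta>2$ and $a(n)=1/(n+1)$, the iterates are a.s. bounded, but $P(x(n)\to0)=0$.*

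PROOF : Part (ii) follows from Theorem 2.1(i) and the computation in Theorem 1.1.

Let $a(n)=c/(n+1)$ and $y_e(n):=(\nu_e(n)+1)/(n+1)$. By (6), a.s. all $y_e(n)$ eventually lie in $[\frac17,1]$. When they do, the increment of $x(n)$ has conditional mean $c(\beta_n-\lambda_nx(n))/(n+1)$, with $|\beta_n|\le7$ and $\lambda_n\ge1/5$. Its conditional second moment is at most $Kn^{-2}(1+x(n)^2)$. So $V_n:=((|x(n)|-35)^+)^2$ eventually satisfies
$$E[V_{n+1}|\mathcal F_n]\le V_n+Kn^{-2}(1+V_n).$$
By the almost supermartingale theorem [15], $V_n$ converges. Thus the iterates are a.s. bounded, for every $c$.

If $c=1$ and $\theta>2$, the roots of (5) have positive sum, so $\sigma(1)<0$. Lemma 2.5 with $\beta=0$ gives (iii).

For (i), take $c=(1+\sqrt\theta)^{-2}$ if $\theta>0$. Then $Q(s)=(s+\sqrt c)^2$, so $\sigma(c)=1/(1+\sqrt\theta)>\alpha$, and also $c\theta<1$. If $\theta<0$, take any $c$ with $\sigma(c)>\alpha$. By Theorem 2.1(ii), it suffices to show that $x(n)\to0$ a.s.

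Since $y_2\to\frac14$ and $y_3\to\frac16$, the pair $(x,y_1)$ is a bounded Robbins-Monro sequence with steps $1/(n+1)$ and vanishing perturbations. Its o.d.e. is
$$\dot x=c\,[p_1(x)/y_1-1-x],\qquad\dot y_1=p_1(x)-y_1.$$
Put $z:=\log(p_1(x)/y_1)$ and $\psi:=e^z-1$. Then $\dot x=c(\psi-x)$ and $\dot z=c\phi'(x)(\psi-x)-\psi$. The function
$$V:=\int_0^xt|\phi'(t)|\,dt+e^z-1-z$$
satisfies
$$\dot V=\begin{cases}-c\phi'x^2-(1-c\phi')\psi^2,&\theta>0,\\ -c|\phi'|(\psi-x)^2-\psi^2,&\theta<0.\end{cases}$$
In the first case $0<c\phi'\le c\theta<1$. So in both cases $\dot V<0$ except at the equilibrium $x=z=0$. The limit set of such a sequence is a.s. internally chain transitive. A Lyapunov function that decreases strictly off a single equilibrium leaves that point as the only compact set of this kind [2, Theorem 5.7 and Proposition 6.4]. Hence $x(n)\to0$ a.s. □

Part (iii) shows that the convergence theorem of [5] does not extend to iterate-dependent events, even with smooth probabilities bounded away from zero. Moreover, no single sequence satisfying (2) and (S1) gives a polynomial rate in (12) for all $\theta$. If it does so for one $\theta$, then $na(n)\to c$ by Lemma 2.2. For $\theta>1+1/c$, Lemma 2.5 then gives $P(x(n)\to0)=0$.

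The second example concerns sources that report more often when they disagree with the estimate. Let $(m_1,m_2,m_3)=(5,-2,-3)$ and $h_j(x)=m_j-x$, so that $x^*=0$ is the mean of the three values. Near $0$, let $p_j(x)=\epsilon_0|m_j-x|^k$, with $k>1$ and $\epsilon_0>0$ small. Then $H=-3$, $G=-3k$, and
$$\Phi(s)=\epsilon_0^s\,(5^{1+ks}-2^{1+ks}-3^{1+ks}).$$
Here $\Phi'(0)>0$ and $\log\frac52/\log\frac53$ is irrational, so (N) holds. By Theorem 1.1, the best exponent for estimating this mean with admissible step-sizes is $1/(1+k)$.

Finally, feedback in one component limits the others. Take (12) with $\theta>1$, and add a second component with the single source $-x_2/\chi$, where $\chi\ge1$ is the condition number of $H$. Condition (N) still holds, and (4) acquires the roots $-1$ and $-c/\chi$. The roots of (5) have mean $-(1-c(\theta-1))/2$. Therefore
$$\sigma(c)\le\min\Big(\frac{1-c(\theta-1)}2,\ \frac c\chi\Big)\le\frac1{2+(\theta-1)\chi}.$$
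At $c=\chi/(2+(\theta-1)\chi)$ the roots of (5) are non-real, and equality holds throughout. So the best exponent with admissible step-sizes is exactly $1/(2+(\theta-1)\chi)$, whereas for i.i.d. events it is $1/2$ for every $\chi$.
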